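\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Exploration Process Adjustment for Safe Reinforcement Learning with Exact Joint Chance Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian policy in reinforcement learning (RL) can be made safe by limiting its covariance matrix. Existing adjustment methods do this through Bonferroni's inequality, and the resulting loss of exploration variance can be arbitrarily large. In this paper, we propose a method that uses the exact joint probability of constraint satisfaction and a full covariance matrix. It guarantees a joint chance constraint at every time of an infinite horizon, for any closed convex safe set, with an uncertain input gain, Gaussian disturbances and random recovery times. Our main finding is that the exact set of safe covariance matrices is geodesically convex whenever the required probability is at least $7/8$, in every dimension. When this set is bounded, the safe Gaussian policy of maximum entropy is unique, and we give an algorithm that approaches it at an explicit rate through safe iterates. The proof rests on an extension of the Gaussian (B)-theorem to convex sets of large measure that are neither symmetric nor centered. Finally, we quantify the gain through analytical examples.
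\end{abstract}

\section{Introduction}

Reinforcement learning (RL) improves a control law by trying inputs other than those it currently prefers. On a physical plant, such trials can drive the state out of its permitted region. One therefore wants as much exploration as a given safety requirement allows.

Among the approaches to safe RL surveyed by \citet{GF15}, we consider those that act on the exploration process. Theorem~1 of \citet{OSI20} gives a rule for the variance of an isotropic Gaussian policy under which linear state constraints hold jointly, at every time, with a prescribed probability $\eta$. \citet{OSYN22} extended it to Gaussian disturbances over a finite horizon. Both rules divide the permitted risk among the individual constraints, and so give only sufficient conditions. The exact condition is a Gaussian integral over a non-symmetric set, and the covariance matrices satisfying it need not form a convex set. We show that for $\eta\ge7/8$ they do form a convex set in the affine-invariant geometry of positive definite matrices. This lets us replace the sufficient rule by the globally optimal one, under weaker assumptions on the plant.

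Section~\ref{Prob} states the problem. Section~\ref{Main} gives the method, its guarantees, an algorithm and a comparison with earlier work. Section~\ref{Veri} evaluates the gain, and Section~\ref{Conc} concludes. The underlying probabilistic and geometric results are proved in the appendices.

\section{Problem Formulation}\label{Prob}

The controlled object is
\begin{align}
x_{k+1}=f(x_k)+g(x_k)u_k+w_k,
\end{align}
with observed state $x_k\in\R^n$, input $u_k\in\R^m$, and unknown functions $f$ and $g$. The disturbance $w_k\sim\mathcal N(0,\Sigma_w)$ is independent of the past and of $u_k$. The matrix $\Sigma_w$ is known and may be zero. We write $\HH_k$ for the history up to the observation of $x_k$. An arbitrary RL algorithm supplies an $\HH_k$-measurable mean input $\mu_k$.

The safe set $\X\subset\R^n$ is known, closed and convex, its interior is $\X^{\rm int}$, and $x_0\in\X$. The basic example is the polyhedron
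\begin{align}
\X=\{x\mid h_j^\T x\le v_j,\ j=1,\dots,n_c\}.\label{poly}
\end{align}
For a given $\eta\in(0.5,1)$, we require the joint chance constraint
\begin{align}
\Pr\{x_k\in\X\}\ge\eta\quad\text{for all }k\ge1.\label{cc}
\end{align}
Our goal is to guarantee \eqref{cc} with exploratory inputs $u_k\sim\mathcal N(\mu_k,\Sigma_k)$ whose entropy, or equivalently $\det\Sigma_k$, is as large as the risk permitted at each step allows. The prior knowledge is as follows.

\begin{assumption}\label{as1}
For each $x\in\X$, a compact set $\M(x)\subset\R^n\times\R^{n\times m}$ containing $(f(x),g(x))$ is known.
\end{assumption}

\citet{OSI20} take $\Sigma_w=0$ and \eqref{poly}. They assume that the $i$th component of $f(x)+g(x)u-Ax-Bu$ is bounded in modulus by $\bar e_i$ for all $x$ and $u$, with $A$, $B$ and $\bar e_i$ known. Since $u$ is unrestricted, this forces $g\equiv B$. Their setting is thus the special case
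\begin{align}
\M(x)=\{(Ax+e,B)\mid |e_i|\le\bar e_i,\ i=1,\dots,n\}.\label{box}
\end{align}
Two more assumptions are stated in the next section.

\begin{rem}
We use the following notation. The functions $\Phi$ and $\phi$ are the standard normal distribution function and density. The symbol $\preceq$ is the order of symmetric matrices, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Any two positive definite matrices can be written as $TT^\T$ and $Te^{2Q}T^\T$ with $Q$ symmetric. The \emph{geodesic} joining them is $Te^{2tQ}T^\T$, $0\le t\le1$, and it does not depend on the choice of $T$ \citep[Chapter~6]{Bh07}. A set is \emph{geodesically convex} if it contains the geodesic joining any two of its elements. Along a geodesic, $\log\det$ is affine in $t$.
\end{rem}

\section{Main Result}\label{Main}

Subsection~\ref{s31} reduces \eqref{cc} to a one-step condition. Subsection~\ref{s32} studies the covariance matrices satisfying that condition and proves the main theorem. Subsection~\ref{s33} computes the optimal one, and Subsection~\ref{s34} discusses related work.

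\subsection{Chance constraint satisfaction with conservative inputs}\label{s31}

We first describe what happens outside $\X$.

\begin{assumption}\label{as2}
A backup controller $u^{back}$ and numbers $\rho_0=1$ and $\rho_1,\rho_2,\ldots\in[0,1]$ are known, with $\tau:=\sum_{j\ge0}\rho_j<\infty$ and the following property. If $x_{k-1}\in\X$, $x_k\notin\X$, and the controller is used from time $k$ until the state returns to $\X$, then
\[
\Pr\{x_k,\dots,x_{k+j}\notin\X\mid\HH_k\}\le\rho_j\quad\text{for all }j\ge0.
\]
\end{assumption}

We define the one-step level
\begin{align}
p:=\eta^{1/\tau}\ \ (\ge\eta).\label{level}
\end{align}

\begin{assumption}\label{as3}
For each $x\in\X$, an input $u^{stay}(x)$ is known such that $\Pr\{f(x)+g(x)u^{stay}(x)+w_k\in\X\}\ge p$.
\end{assumption}

In \citet{OSI20}, the state returns surely within an integer number $\tau$ of steps, and $f(\X)\subset\X$. This is the case in which $\rho_j=1$ for $j<\tau$, $\rho_j=0$ for $j\ge\tau$, and $u^{stay}=0$.

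\begin{lemma}\label{lem1}
Let Assumption~\ref{as2} hold, and let the backup controller be used outside $\X$. If, for every $k$, we have $\Pr\{x_{k+1}\in\X\mid\HH_k\}\ge p$ whenever $x_k\in\X$, then \eqref{cc} holds.
\end{lemma}
\begin{proof}
Convexity of $\rho\mapsto p^\rho$ gives $1-(1-p)\rho\ge p^\rho$ on $[0,1]$. Proposition~\ref{pA} in Appendix~\ref{appA} then gives $\Pr\{x_k\in\X\}\ge\prod_{j<k}p^{\rho_j}\ge p^\tau=\eta$.
\end{proof}

\subsection{Exact exploration process adjustment method for Gaussian policy}\label{s32}

Fix a time $k$ and a history with $x_k\in\X$. For a model $\theta=(a,G)\in\M(x_k)$ and $\Sigma\succeq0$, put
\begin{align}
F_\theta(\Sigma):=\Pr\{a+G(\mu_k+\Sigma^{1/2}z)+\Sigma_w^{1/2}z'\in\X\},\label{F}
\end{align}
where $(z,z')\sim\mathcal N(0,I_{m+n})$. The \emph{admissible set} is
\begin{align}
\Sk:=\{\Sigma\succ0\mid F_\theta(\Sigma)\ge p\ \text{ for all }\theta\in\M(x_k)\}.
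\end{align}
It consists of exactly those covariance matrices that meet the one-step level for every model. In the case \eqref{box}, it is enough to check the vertices of the box, because $F_\theta$ is log-concave in $a$ \citep{Pr73}.

We explore when the mean input leaves some room, that is, when
\begin{align}
a+G\mu_k\in\X^{\rm int}\ \text{ and }\ F_\theta(0)>p\quad\text{for all }\theta=(a,G)\in\M(x_k).\label{room}
\end{align}

\begin{lemma}\label{lem2}
Let Assumption~\ref{as1} and \eqref{room} hold.
\begin{enumerate}
\item[(a)] $F_\theta(\Sigma)$ is continuous in $(\theta,\Sigma)$, and $\min_\theta F_\theta(\Sigma)>p$ for all sufficiently small $\Sigma$. In particular, $\Sk\ne\emptyset$.
\item[(b)] If $TT^\T\in\Sk$ and $Q$ is symmetric, then the derivative of $\log F_\theta(Te^{2tQ}T^\T)$ at $t=0$ is $-\tr(QW_\theta(T))$, where
\[
W_\theta(T):=\E\bigl[I_m-zz^\T\bigm| a+G(\mu_k+Tz)+\Sigma_w^{1/2}z'\in\X\bigr]\succeq0 .
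\]
\item[(c)] If $\Sigma\in\Sk$ and $0\prec\Sigma'\preceq\Sigma$, then $\Sigma'\in\Sk$.
\item[(d)] Let $p\ge7/8$, and let $TT^\T$ and $Te^{2Q}T^\T$ belong to $\Sk$. Let $0\le\kappa\le1/1280$ and $\kappa\|Q\|\le1/2$. Then the curve
\[
T\exp\bigl(2tQ+2\kappa t(1-t)Q^2\bigr)T^\T,\quad 0\le t\le1,
\]
lies in $\Sk$, and every $\log F_\theta$ is concave in $t$ along it.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $a+G\mu_k\in\X^{\rm int}$, each ray from the origin in the $(z,z')$-space contains at most one point that \eqref{F} maps to the boundary of $\X$. The boundary therefore has probability zero, and continuity follows by dominated convergence. Compactness of $\M(x_k)$ gives the rest of (a).

For the other parts, consider the closed convex set
\[
K=\{(z,z')\mid a+G(\mu_k+Tz)+\Sigma_w^{1/2}z'\in\X\},
\]
and extend $Q$ by zero on the $z'$ coordinates. If $K=\R^{m+n}$, then $F_\theta\equiv1$ and $W_\theta(T)=0$, so there is nothing to prove for this $\theta$. Otherwise, Proposition~\ref{pB3} in Appendix~\ref{appB} gives (b). For (c), write $\Sigma=TT^\T$ and $\Sigma'=Te^{2Q}T^\T$, so that $Q\preceq0$. By the same proposition, $F_\theta$ is nondecreasing along the geodesic wherever it exceeds $1/2$. It starts at a value at least $p$, so it stays at least $p$. Part (d) is Proposition~\ref{pB4}.
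\end{proof}

We keep the switching structure of \citet{OSI20} and use the control law
\begin{align}
\begin{cases}
u_k\sim\mathcal N(\mu_k,\Sigma_k)\text{ with }\Sigma_k\in\Sk&\text{if }x_k\in\X\text{ and \eqref{room} holds},\\
u_k=u^{stay}(x_k)&\text{if }x_k\in\X\text{ and \eqref{room} fails},\\
u_k=u_k^{back}&\text{if }x_k\notin\X.
\end{cases}\label{law}
\end{align}

\begin{thm}\label{thm1}
Let Assumptions~\ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(i)] For every $\eta\in(0.5,1)$ and all $\HH_k$-measurable choices $\Sigma_k\in\Sk$, the law \eqref{law} satisfies \eqref{cc}.
\item[(ii)] Let $p\ge7/8$, which holds in particular if $\eta\ge7/8$. At every exploring step, $\Sk$ is geodesically convex. If $\Sk$ is bounded, then $\det\Sigma$ has a unique maximizer $\Sigma_k^*$ on $\Sk$ and no other local maximizer.
\item[(iii)] For each integer $\tau\ge1$, there is a system for which (i) fails when the level \eqref{level} is replaced by any $p'\in(0.5,p)$.
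\item[(iv)] For each $p\in(0.5,0.63]$, there is a system with two linear constraints for which $\Sk$ is not geodesically convex.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $x_k\in\X$. In the first case of \eqref{law}, $\Pr\{x_{k+1}\in\X\mid\HH_k\}=F_\theta(\Sigma_k)\ge p$ with $\theta=(f(x_k),g(x_k))$. In the second case, the same bound is Assumption~\ref{as3}. Hence Lemma~\ref{lem1} applies.

(ii) Geodesic convexity is Lemma~\ref{lem2}(d) with $\kappa=0$. If $\Sk$ is bounded, then $\{\Sigma\in\Sk\mid\det\Sigma\ge c\}$ is compact for $c>0$ by Lemma~\ref{lem2}(a), so a maximizer exists. Along the geodesic from a non-maximizer to a maximizer, $\log\det$ increases strictly. Thus every local maximizer is global.

Suppose that $TT^\T$ and $Te^{2Q}T^\T$ are both maximizers. Then $\tr Q=0$. For small $\kappa>0$, Lemma~\ref{lem2}(d) at $t=1/2$ shows that $Te^{Q+\kappa Q^2/2}T^\T\in\Sk$. Its $\log\det$ equals the maximum plus $\kappa\tr(Q^2)/2$. Hence $Q=0$.

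(iii) Take $n=\tau$, $m=1$, $\Sigma_w=0$, and the exactly known shift register whose state is $x_k=(u_{k-1},\dots,u_{k-\tau})^\T$, started at $x_0=0$. Let $\X=(-\infty,1]^\tau$ and $\mu_k=0$. The zero input serves as $u^{stay}$ and as $u^{back}$, with return within $\tau$ steps. At level $p'$, condition \eqref{room} holds almost surely when $x_k\in\X$, and $\Sigma_k=\Phi^{-1}(p')^{-2}$ is admissible. Now $x_\tau\in\X$ exactly when $u_0,\dots,u_{\tau-1}\le1$. Given that the preceding ones hold, each of these inequalities has probability $p'$. Thus $\Pr\{x_\tau\in\X\}=(p')^\tau<\eta$.

(iv) Take the exactly known system $x_{k+1}=u_k\in\R^2$, with $\mu_k=0$ and $\X=(-\infty,1]^2$. On the geodesic $s^{-2}\operatorname{diag}(e^{-2t},e^{2t})$, the one-step probability is $F(t)=\Phi(se^t)\Phi(se^{-t})$. It is even in $t$, and
\[
(\log F)''(0)=\frac{2s\phi(s)}{\Phi(s)^2}\chi(s),\qquad\chi(s):=(1-s^2)\Phi(s)-s\phi(s).
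\]
We have $\chi'(s)=-2s\Phi(s)$, $\chi(0.83)>0.01$ and $\Phi(0.83)^2>0.63$. Choose $s\in(0,0.83)$ with $\Phi(s)^2=p$. Then $\chi(s)>0$, so $F(\pm t)>p$ for some $t>0$. Decreasing $s$ slightly gives $F(0)<p<F(\pm t)$.
\end{proof}

\begin{rem}
Theorem~\ref{thm1} contains Theorem~1 of \citet{OSI20}. In their setting, \eqref{room} is their switching condition, and they use $\underline\sigma_k^2I_m$ with
\begin{align}
\underline\sigma_k=\min_{j,\ |e_i|\le\bar e_i}\frac{v_j-h_j^\T(Ax_k+B\mu_k+e)}{|B^\T h_j|\,\Phi^{-1}(1-(1-p)/n_c)}.\label{old}
\end{align}
Each constraint then fails with probability at most $(1-p)/n_c$ in every model, so $\underline\sigma_k^2I_m\in\Sk$. Their assumption $h_j^\T B\ne0$ is not needed here.
\end{rem}

\begin{rem}
For \eqref{poly}, every $\Sigma\in\Sk$ satisfies
\[
h_j^\T G\Sigma G^\T h_j\le\bigl(v_j-h_j^\T(a+G\mu_k)\bigr)^2/\Phi^{-1}(p)^2 .
\]
This bounds $\Sk$ explicitly if the vectors $G^\T h_j$ span $\R^m$ for some model. Otherwise one may impose a cap $\Sigma\preceq\bar\lambda I_m$. The cap is the compact family of chance constraints $\Pr\{y^\T\Sigma^{1/2}z\le\bar\lambda^{1/2}\Phi^{-1}(p)\}\ge p$, $|y|=1$. These can be treated as additional models, and all proofs apply unchanged.
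\end{rem}

\begin{rem}
Ordinary convexity fails at every level $p$. Let $x_{k+1}=u_k\in\R^{2d}$, $\mu_k=0$ and $\X=\{\sum_i|x_i|\le d\}$. For $\Sigma=\operatorname{diag}(I_d,0.01I_d)$, and for the matrix with the two blocks exchanged, $\sum_i|u_i|/d$ tends in probability to $1.1\sqrt{2/\pi}<1$ as $d\to\infty$. For their arithmetic mean it tends to $2\sqrt{1.01/\pi}>1$.
\end{rem}

\subsection{Safe learning algorithm with the optimal adjustment}\label{s33}

Algorithm~\ref{alg} is called at each exploring step, after the RL algorithm has produced $\mu_k$. It alternates between scaling the covariance up to the boundary of $\Sk$ and changing its shape by a Riemannian subgradient step. By Lemma~\ref{lem2}(c), the scaling can be done by bisection. By Lemma~\ref{lem2}(a) and compactness, some model has $F_\theta=p$ at the scaled matrix. Every iterate is admissible, so the loop can be stopped at any time without affecting \eqref{cc}. In the setting \eqref{box}, the first iterate is already at least $\underline\sigma_k^2I_m$ when no cap is imposed.

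\begin{algorithm}[t]
\caption{Maximum-entropy exploration process adjustment}\label{alg}
\begin{algorithmic}[1]
\Require accuracy $\varepsilon>0$, and $\bar\lambda$ such that $\Sigma\preceq\bar\lambda I_m$ on $\Sk$
\State $s_0\gets\max\{s\mid sI_m\in\Sk\}$, \ $D\gets m\log(\bar\lambda/s_0)$, \ $\alpha\gets\varepsilon/(1+D)$, \ $T_0\gets I_m$
\For{$i=0,1,\dots,\lfloor D^2(1+D)/\varepsilon^2\rfloor$}
\State $s_i\gets\max\{s\mid sT_iT_i^\T\in\Sk\}$, \ $\Sigma^{(i)}\gets s_iT_iT_i^\T$
\State Choose $\theta$ with $F_\theta(\Sigma^{(i)})=p$, and set $W_i\gets W_\theta(\sqrt{s_i}\,T_i)$
\State $P_i\gets W_i/\tr W_i-I_m/m$, \ $T_{i+1}\gets T_i\exp(-\alpha P_i/2)$
\EndFor
\State \Return the iterate $\Sigma^{(i)}$ of largest determinant as $\Sigma_k$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm2}
Let Assumption~\ref{as1} and \eqref{room} hold, let $p\ge7/8$, and let $\Sk$ be bounded. Then Algorithm~\ref{alg} is well defined and returns $\Sigma_k\in\Sk$ with
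\[
(\det\Sigma_k)^{1/m}\ge e^{-\varepsilon}(\det\Sigma_k^*)^{1/m}.
\]
\end{thm}
\begin{proof}
Let $s_iT_ie^YT_i^\T\in\Sk$ with $Y$ symmetric, and let $\theta$ be the model chosen at iteration $i$. By Lemma~\ref{lem2}(b) and the concavity in Lemma~\ref{lem2}(d),
\begin{align}
-\tfrac12\tr(YW_i)\ge\log F_\theta(s_iT_ie^YT_i^\T)-\log p\ge0.\label{cut}
\end{align}
For $Y=-cI_m$ with $c$ large, the last inequality is strict by Lemma~\ref{lem2}(a). Hence $\tr W_i>0$. Since $W_i\succeq0$, we have $\|P_i\|_F\le1$. Since $\tr P_i=0$, we have $\det T_i=1$.

Now define $Y_i$ by $\Sigma_k^*=s_iT_ie^{Y_i}T_i^\T$, and put
\[
\delta_i:=\frac{\tr Y_i}{m}=\frac1m\log\frac{\det\Sigma_k^*}{\det\Sigma^{(i)}},\qquad V_i:=Y_i-\delta_iI_m .
\]
By \eqref{cut}, $\tr(P_iV_i)=\tr(P_iY_i)\le-\delta_i$.

The positive definite matrices, with the distance $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$, form a complete Riemannian manifold with sectional curvature in $[-1,0]$, on which congruences are isometries. We use the trigonometric distance bound of \citet{ZS16}. It states that, for curvature at least $-1$, a geodesic triangle with sides $l_1,l_2,l_3$ and angle $\omega$ opposite $l_1$ satisfies $l_1^2\le(l_3/\tanh l_3)\,l_2^2+l_3^2-2l_2l_3\cos\omega$. As $l/\tanh l\le1+l$, this gives, for symmetric $U$ and $V$,
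\[
\operatorname{dist}(e^U,e^V)^2\le\|V\|_F^2-2\tr(UV)+(1+\|V\|_F)\|U\|_F^2 .
\]
The number $d_i:=\|V_i\|_F$ is the distance from $T_iT_i^\T$ to $\Sigma_k^*/(\det\Sigma_k^*)^{1/m}=T_ie^{V_i}T_i^\T$. Taking $U=-\alpha P_i$ and $V=V_i$, we obtain
\begin{align}
d_{i+1}^2\le d_i^2-2\alpha\delta_i+(1+d_i)\alpha^2.\label{rec}
\end{align}
Since $\Sigma_k^*\preceq\bar\lambda I_m$ and $\det\Sigma_k^*\ge s_0^m$, the eigenvalues $y_j$ of $V_0$ are at most $D/m$. They sum to zero, so $d_0^2\le\sum_j(D/m-y_j)^2\le D^2$.

If $\delta_i>\varepsilon$ at every iteration, then \eqref{rec} and induction give $d_{i+1}^2\le D^2-(i+1)\varepsilon^2/(1+D)$. The right side is negative at the last iteration, which is impossible. Hence some $\delta_i\le\varepsilon$.
\end{proof}

\subsection{Comparison with related work}\label{s34}

The closest method after \citet{OSI20} is that of \citet{OSYN22}, who introduced the Gaussian disturbance and the input $u^{stay}$ into this framework. They allow full covariance matrices subject to an equal division of the risk. Their backup sequence succeeds within $\tau_0$ steps with probability at least $\xi<1$. They use the level $(\eta/\xi^k)^{1/\tau_0}$ at time $k$, so their guarantee ends before $\xi^k$ falls to $\eta$. Restarting the sequence after each failure gives Assumption~\ref{as2} with $\rho_j=(1-\xi)^{\lfloor j/\tau_0\rfloor}$. Our level is then $\eta^{\xi/\tau_0}$, and it is valid for all time. It is also below theirs for every $k\ge1$, because $\log\xi\le\xi-1<(1-\xi)\log\eta$.

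\citet{PGZS22} adjust a Gaussian policy by model predictive control with a conservative approximation of the joint constraint. Optimizing the division of the risk, as in \citet{OW08}, reduces such conservatism, but Section~\ref{Veri} shows that the remaining loss is unbounded. Recovery-based shielding \citep{GB26} bounds the probability of ever violating a specification by using summable risk budgets, which is a different requirement from \eqref{cc}. Convexity of exact chance constraints in a decision vector is known for two-sided Gaussian constraints \citep{LBV15} and, under structural assumptions, at sufficiently high levels \citep{vAM19}. Theorem~\ref{thm1}(ii) concerns the covariance matrix, and its threshold is the same for all convex sets.

On the geometric side, Proposition~\ref{pB4} implies that
\[
\mathcal N(0,\Sigma_t)(K)\ge\mathcal N(0,\Sigma_0)(K)^{1-t}\,\mathcal N(0,\Sigma_1)(K)^t
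\]
along a geodesic $\Sigma_t$, for every closed convex $K$ whose two endpoint measures are at least $7/8$. For $K=-K$, with no condition on the measures, this is the strong (B)-theorem of \citet{CFM04}. It fails for general convex sets \citep{NT13}. \citet{MNT26} proved it when both Gaussian barycenters of $K$ are at the origin. \citet{PP26} gave a version in which $K$ is translated to maximize its measure, and used it to extend the maximal Gaussian measure position of \citet{Bo11}, a relative of our $\Sigma_k^*$. These results do not cover our problem, because the learner fixes $\mu_k$ and the safe set is generally not centered there. To our knowledge, the inequality for uncentered sets of large measure is new.

Our proof builds on the $L^2$ method of \citet{CFM04}. Stability estimates based on that method were obtained by \citet{HLRV23} and \citet{Pu26}. For even measures, and in the notation of Appendix~\ref{appB}, the latter bounds $\tr(Q^2C(I-C)^2)$ by a multiple of the deficit in the (B)-inequality, and bounds $\tr(C(I-C))$ in the same way when $Q=I$. Proposition~\ref{pB1} has the first power of $I-C$ for every $Q$ and needs no symmetry. This is what allows Ehrhard's inequality to absorb the barycenter.

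\section{Analytical Verification}\label{Veri}

\subsection{A benchmark with one input}

In the simulation of \citet{OSI20}, the constraint is $|x_1|\le10$ on the first coordinate, and $p=\sqrt{0.95}$. From their initial state, the next value of this coordinate is $1.5+e+u$ with $|e|\le0.4$. For $\mu_0=0$, rule \eqref{old} gives $\underline\sigma_0\approx3.62$. The exact condition is
\[
\Phi(8.1/\sigma)+\Phi(11.9/\sigma)-1\ge p,
\]
and it holds for $\sigma=4.07$. The variance thus increases by more than $25\%$ with the same guarantee.

\subsection{Unbounded gains with two inputs}

Let $x_{k+1}=u_k\in\R^2$ be known exactly, let $\mu_k=0$, and put $\beta=2\log(1/(1-p))$. Then $\mathcal N(0,\beta^{-1}I_2)$ gives the unit disk probability $p$. We measure exploration by $\sqrt{\det\Sigma}$.

First let $\X=[-1,1]\times[-L,L]$ with $L\ge1$. Every admissible scalar covariance is at most $\Phi^{-1}(p)^{-2}I_2$, while $\beta^{-1}\operatorname{diag}(1,L^2)$ is admissible. The gain over every isotropic rule grows at least linearly in $L$.

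Next let $\X$ be the regular polygon with $n_c$ sides circumscribed about the unit disk, where $4$ divides $n_c$. Then $\sqrt{\det\Sigma_k^*}\ge1/\beta$. Suppose that a full matrix $\Sigma$ is certified by Bonferroni's inequality with any division of the risk. The unit normals $h_j$ form orthogonal pairs, so at least half of them satisfy $h_j^\T\Sigma h_j\ge\tr\Sigma/2\ge\sqrt{\det\Sigma}$. Hence $(n_c/2)\bigl(1-\Phi((\det\Sigma)^{-1/4})\bigr)\le1-p$, and
\[
\sqrt{\frac{\det\Sigma_k^*}{\det\Sigma}}\ge\frac1\beta\,\Phi^{-1}\Bigl(1-\frac{2(1-p)}{n_c}\Bigr)^2\sim\frac{2\log n_c}{\beta}\qquad(n_c\to\infty).
\]
The gain over every such rule is therefore unbounded as well.

\section{Conclusion and Future Work}\label{Conc}

We gave an exploration process adjustment method that satisfies a joint chance constraint at every time and admits every covariance matrix meeting the one-step level. For levels of at least $7/8$, we proved that the admissible set is geodesically convex. When it is bounded, its element of maximum entropy is unique and can be approached through safe iterates.

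Several questions remain. The smallest valid threshold lies between $0.63$ and $7/8$, and we have not determined it. Theorem~\ref{thm2} counts iterations that use exact Gaussian integrals and an exact search over the model set; it does not bound the cost of those operations. Finally, our optimality is for one step with a given mean, and its effect on the speed of learning remains to be studied.

\appendix
\section{Property of the recovery process}\label{appA}

\begin{prop}\label{pA}
Under the hypotheses of Lemma~\ref{lem1},
\[
\Pr\{x_k\in\X\}\ge\pi_k:=\prod_{j=0}^{k-1}\bigl(1-(1-p)\rho_j\bigr).
\]
\end{prop}
\begin{proof}
Fix $k$. We show by downward induction on $s\le k$ that $\Pr\{x_k\in\X\mid\HH_s\}\ge\pi_{k-s}$ whenever $x_s\in\X$. The case $s=k$ is trivial.

Let $s<k$ and $x_s\in\X$, and let $R$ be the first time after $s$ at which the state is in $\X$. The event $R>k$ means that $x_{s+1},\dots,x_k\notin\X$. Conditioning on $\HH_{s+1}$ gives $\Pr\{R>k\mid\HH_s\}\le(1-p)\rho_{k-s-1}$. Since $\pi_j$ is nonincreasing in $j$, the induction hypothesis yields
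\begin{align*}
\Pr\{x_k\in\X\mid\HH_s\}&=\sum_{t=s+1}^k\E\bigl[1_{\{R=t\}}\Pr\{x_k\in\X\mid\HH_t\}\bigm|\HH_s\bigr]\\
&\ge\pi_{k-s-1}\Pr\{R\le k\mid\HH_s\}\ge\pi_{k-s}.
\end{align*}
The case $s=0$ is the claim.
\end{proof}

\section{Property of the Gaussian measure of convex sets}\label{appB}

Let $Z\sim\mathcal N(0,I_d)$ have law $\gamma$, and let $K\ne\R^d$ be a closed convex set with $q:=\gamma(K)>0$. Note that $q<1$. Let $X$ be distributed as $Z$ conditioned on $Z\in K$. We write $b$ for its mean and $C\succ0$ for its covariance matrix. The first proposition holds for every value of $q$.

\begin{prop}\label{pB1}
We have $C\preceq I$. With $\Gamma:=C(I-C)(3I+C)^{-1}$, every symmetric $Q$ satisfies
\begin{align}
\Var(X^\T QX)-2\E|QX|^2\le2|Qb|^2-2\tr(Q^2\Gamma).\label{var}
\end{align}
\end{prop}
\begin{proof}
\emph{Step 1: smoothing.} It suffices to prove both claims for a random vector $X$ with density proportional to $e^{-|x|^2/2-V(x)}$, where $V\ge0$ is smooth and convex. Indeed, let $V_j$ be the convolution of $j\operatorname{dist}(\cdot,K)$ with a smooth probability density supported in the ball of radius $j^{-2}$. Then $e^{-V_j}\to1_K$ pointwise, and all moments converge by dominated convergence. After a rotation, we may also assume that $C=\operatorname{diag}(c_1,\dots,c_d)$.

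\emph{Step 2: duality.} Let $\mathcal Lv=\sum_i\partial_i^2v-(x+\nabla V)\cdot\nabla v$. For $v\in C_c^\infty$ and smooth $h$, integration by parts gives $-\E[h\mathcal Lv]=\E[\nabla h\cdot\nabla v]$ and Bochner's formula
\[
\E(\mathcal Lv)^2=\E\|\nabla^2v\|_F^2+\E[\nabla v^\T(I+\nabla^2V)\nabla v]\ge\E\|\nabla^2v\|_F^2+\E|\nabla v|^2 .
\]
The functions $\mathcal Lv$ are dense among the square-integrable functions of mean zero \citep{CFM04}. To recall why, a function $h$ orthogonal to all of them is smooth by elliptic regularity and solves $\mathcal Lh=0$. It then satisfies $\E|\nabla(\zeta h)|^2=\E[h^2|\nabla\zeta|^2]$ for every cutoff function $\zeta$, and so it is constant.

Consequently, for smooth $h$ with $h$ and $\nabla h$ square-integrable,
\begin{align}
\Var h=\sup_{v\in C_c^\infty}\E\bigl[2\nabla h\cdot\nabla v-(\mathcal Lv)^2\bigr]\le\sum_{i=1}^dJ(\partial_ih),\label{dual}
\end{align}
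where $J(\varphi):=\sup_{U\in C_c^\infty}\E[2\varphi U-U^2-|\nabla U|^2]$.

Clearly $J(\varphi)\le\E\varphi^2$, so \eqref{dual} gives the Poincar\'e inequality $\Var h\le\E|\nabla h|^2$. In particular, $c_i\le1$. Separating the means, we also have
\begin{align}
J(\varphi)\le(\E\varphi)^2+\sup_U\bigl\{2\Cov(\varphi,U)-\Var U-\E|\nabla U|^2\bigr\}.\label{J}
\end{align}
The Poincar\'e inequality for $U$ bounds this supremum by $\frac12\Var\varphi$. Thus \eqref{dual} gives the inequality underlying the (B)-theorem of \citet{CFM04},
\begin{align}
\Var h\le|\E\nabla h|^2+\tfrac12\sum_i\Var(\partial_ih).\label{cfm}
\end{align}

\emph{Step 3: a better lower bound on $\E|\nabla U|^2$.} We now feed \eqref{cfm} back into \eqref{J}. Fix $U\in C_c^\infty$, and put
\[
\ell_i=\Cov(U,X_i)/c_i,\qquad r=\E\nabla U-\ell,\qquad S=\sum_i\Var(\partial_iU).
\]
The function $U-\ell\cdot x$ is uncorrelated with all linear functions. Hence $\Var U\ge\sum_ic_i\ell_i^2$. Also, for any $y\in\R^d$, the function $h=U+(y-\ell)\cdot x$ has variance at least $y^\T Cy$. Applying \eqref{cfm} to it gives
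\[
S\ge2\sum_i\bigl(c_iy_i^2-(r_i+y_i)^2\bigr).
\]
Maximizing over $y$ shows that $r_i=0$ whenever $c_i=1$, and that $S\ge\sum_{c_i<1}2c_ir_i^2/(1-c_i)$. For $0<c<1$ and real $l$,
\[
\min_{\varrho\in\R}\Bigl\{(l+\varrho)^2+\frac{2c\varrho^2}{1-c}\Bigr\}=\frac{2c}{1+c}\,l^2 .
\]
Therefore $\E|\nabla U|^2=|\ell+r|^2+S\ge\sum_i2c_i\ell_i^2/(1+c_i)$, and
\[
\Var U+\E|\nabla U|^2\ge\sum_i\frac{c_i(3+c_i)}{1+c_i}\,\ell_i^2 .
\]

\emph{Step 4: quadratic functions.} For $y\in\R^d$, we have $\Cov(y\cdot X,U)=\sum_iy_ic_i\ell_i$. Inserting Step~3 into \eqref{J} and maximizing over $\ell$ gives
\[
J(y\cdot x)\le(y\cdot b)^2+\sum_i\frac{c_i(1+c_i)}{3+c_i}\,y_i^2=(y\cdot b)^2+\tfrac12y^\T(C-\Gamma)y .
\]
Apply \eqref{dual} to $h=x^\T Qx$, with $y$ running over the rows of $2Q$. We get
\[
\Var(X^\T QX)\le4|Qb|^2+2\tr(Q^2C)-2\tr(Q^2\Gamma).
\]
Since $\E|QX|^2=\tr(Q^2C)+|Qb|^2$, this is \eqref{var}.
\end{proof}

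Next we show that, for sets of large measure, the negative term in \eqref{var} dominates.

\begin{prop}\label{pB2}
If $q>1/2$, then $0\preceq I-\E XX^\T\preceq I-C$. If $q\ge7/8$, then every symmetric $Q$ satisfies
\[
\Var(X^\T QX)-2\E|QX|^2\le-\tfrac1{160}\tr\bigl(Q^2(I-C)\bigr).
\]
\end{prop}
\begin{proof}
The inequality of \citet{Eh83} states that, for nonempty convex sets $K_0,K_1$ and $t\in[0,1]$,
\[
\Phi^{-1}\bigl(\gamma((1-t)K_0+tK_1)\bigr)\ge(1-t)\Phi^{-1}(\gamma(K_0))+t\Phi^{-1}(\gamma(K_1)).
\]
Applied to translates of $K$, it shows that $\Phi^{-1}\circ\Psi$ is concave, where $\Psi(y)=\Pr\{Z+y\in K\}$. Differentiating the Gaussian density gives
\[
\nabla\Psi(0)=qb,\qquad\nabla^2\Psi(0)=q(C+bb^\T-I).
\]
With $\psi=\Phi^{-1}(q)$, concavity at $0$ reads $\nabla^2\Psi(0)\preceq-(\psi/\phi(\psi))\nabla\Psi(0)\nabla\Psi(0)^\T$. That is,
\begin{align}
I-C\succeq\Lambda\,bb^\T,\qquad\Lambda:=1+\frac{q\psi}{\phi(\psi)}.\label{ehr}
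\end{align}
If $q>1/2$, then $\Lambda>1$. Since $I-\E XX^\T=I-C-bb^\T$, the first claim follows.

Now let $q\ge7/8$. We need three numerical bounds. At $q=7/8$ we have $\psi=1.1503\ldots$ and $\phi(\psi)=0.20585\ldots$.
\begin{itemize}
\item Since $\Lambda$ increases with $q$ on $(1/2,1)$, we have $\Lambda\ge5.88$.
\item For a unit vector $y$, the integral of $y\cdot x$ over a set of Gaussian measure $q$ is largest for the half-space $\{y\cdot x\ge-\psi\}$. Thus $|b|\le\phi(\psi)/q$. This bound decreases with $q$, so $|b|^2\le0.0554$.
\item Among intervals of a given length, the centered one has the largest Gaussian measure. Hence $\Pr\{|y\cdot(X-b)|\le s\}\le\frac87(2\Phi(s)-1)$ for unit $y$ and $s\ge0$. So $|y\cdot(X-b)|$ stochastically dominates $|Z_1|$ conditioned on $|Z_1|\le s_*$, where $s_*=\Phi^{-1}(15/16)=1.5341\ldots$. This gives $y^\T Cy\ge1-\frac{16}7s_*\phi(s_*)\ge0.56$.
\end{itemize}
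Use coordinates in which $C=\operatorname{diag}(c_i)$. By \eqref{ehr}, $b_i=0$ whenever $c_i=1$, and $\sum_{c_i<1}b_i^2/(1-c_i)\le1/\Lambda$. Hence
\[
\sum_{c_i<1}\frac{b_i^2}{\Gamma_{ii}}=\sum_{c_i<1}b_i^2\Bigl(\frac4{1-c_i}+\frac3{c_i}\Bigr)\le\frac4{5.88}+\frac{3\cdot0.0554}{0.56}<0.98 .
\]
By the Cauchy--Schwarz inequality, $bb^\T\preceq0.98\,\Gamma$. The right side of \eqref{var} is therefore at most $-0.04\tr(Q^2\Gamma)$. Finally, $\Gamma\succeq\frac{0.56}{3.56}(I-C)$ and $0.04\cdot\frac{0.56}{3.56}>\frac1{160}$.
\end{proof}

For a symmetric $Q$ and $\kappa\ge0$, define
\[
\Delta(t)=tQ+\kappa t(1-t)Q^2,\qquad F(t)=\Pr\{e^{\Delta(t)}Z\in K\}.
\]
Let $X_t$ be $Z$ conditioned on $K_t:=e^{-\Delta(t)}K$, let $C_t$ be its covariance matrix, and put $M_t=I-\E X_tX_t^\T$.

\begin{prop}\label{pB3}
We have $(\log F)'(t)=-\tr(\Delta'(t)M_t)$, and $M_t\succeq0$ if $F(t)>1/2$. If $\kappa\le1/1280$, $\kappa\|Q\|\le1/2$, $t\in[0,1]$ and $F(t)\ge7/8$, then $(\log F)''(t)\le0$.
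\end{prop}
\begin{proof}
The matrices $\Delta(t)$ commute. With $\Xi=\Delta(t+s)-\Delta(t)=s\Delta'+s^2\Delta''/2$, we thus have
\[
F(t+s)=(2\pi)^{-d/2}e^{-\tr\Xi}\int_{K_t}\exp\bigl(-\tfrac12|e^{-\Xi}x|^2\bigr)\,dx .
\]
The exponent is $-|x|^2/2+x^\T\Xi x-|\Xi x|^2+O(|s|^3|x|^2)$. Differentiating under the integral at $s=0$ gives the formula for $(\log F)'$, and also
\[
(\log F)''=-\tr(\Delta''M_t)+\Var(X_t^\T\Delta'X_t)-2\E|\Delta'X_t|^2 .
\]
Since $\gamma(K_t)=F(t)$, Proposition~\ref{pB2} applies to $K_t$, and it gives the sign of $M_t$. For the last claim, note that $\Delta''=-2\kappa Q^2$ and $(\Delta')^2=Q^2(I+\kappa(1-2t)Q)^2\succeq Q^2/4$. Both parts of Proposition~\ref{pB2} then give
\[
(\log F)''\le\bigl(2\kappa-\tfrac1{640}\bigr)\tr\bigl(Q^2(I-C_t)\bigr)\le0.\qedhere
\]
\end{proof}

It remains to exclude the possibility that $F$ dips below the threshold between the endpoints.

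\begin{prop}\label{pB4}
Let $p\in[7/8,1)$, $0\le\kappa\le1/1280$ and $\kappa\|Q\|\le1/2$. If $F(0)\ge p$ and $F(1)\ge p$, then $F\ge p$ on $[0,1]$, and $\log F$ is concave there.
\end{prop}
\begin{proof}
Since $\gamma(K)=F(0)>1/2$, the origin is an interior point of $K$; otherwise $K$ would lie in a half-space of measure $1/2$. For $\lambda\ge1$, put $F_\lambda(t)=\Pr\{e^{\Delta(t)}Z\in\lambda K\}$. This function is continuous in $(\lambda,t)$. It increases strictly with $\lambda$, because $K\neq\R^d$. It tends to $1$ as $\lambda\to\infty$, uniformly in $t\in[0,1]$.

Suppose that $\min_{[0,1]}F<p$. Then $\min_{[0,1]}F_\lambda=p$ for some $\lambda>1$. By Proposition~\ref{pB3} applied to $\lambda K$, the function $\log F_\lambda$ is concave on all of $[0,1]$, so its minimum is attained at an endpoint. But $F_\lambda>F\ge p$ at both endpoints, which is a contradiction. Hence $F\ge p$ on $[0,1]$, and Proposition~\ref{pB3} gives the concavity of $\log F$.
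\end{proof}

\end{document}
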